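# Root-$n$ Inference for Heavy-tailed AR Models of Finite or Infinite Order with Non-zero Median Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies autoregressions whose noise is heavy-tailed, has unspecified and time-varying volatility, and is negative with an unknown probability $\tau_0$. She, Dai and Ling (2025) proved that a two-step estimator of $\tau_0$ and the AR parameters is asymptotically normal. They assume a finite order, a moment of order above $1/2$, and that a finite list of instruments chosen by the user identifies $\tau_0$. They leave inference for the AR($\infty$) model open. We construct a three-step estimator that needs none of these three conditions. For an AR($\infty$) model with geometrically decaying coefficients, it estimates $\tau_0$ and every lag coefficient at the rate $n^{-1/2}$, and its studentized version is asymptotically standard normal. A moment of any positive order suffices. For a finite order, its limiting covariance matrix is the smallest that any instruments can give, and the two-step estimator never attains this matrix.

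**MSC:** 62F12, 62F35, 62M10.

**Keywords:** AR($\infty$), GARCH, heavy-tailed, optimal instruments, quantile, nonstationary.

## 1. Introduction

Financial returns tend to be skewed and heavy-tailed, and their volatility clusters and drifts over time. A standard description of such data is

$$
y_t=\mu_0+\sum_{j=1}^{p}\phi_{j0}y_{t-j}+\varepsilon_t, \tag{1.1}
$$

with GARCH-type noise $\varepsilon_t=\eta_t\sigma_t$. Here $\{\eta_t\}$ is i.i.d., and $\sigma_t>0$ is measurable with respect to $\mathcal F_{t-1}=\sigma(\eta_{t-1},\eta_{t-2},\ldots)$. The case $p=\infty$ includes causal and invertible ARMA models of unknown orders.

Heavy-tailed GARCH noise can deprive least squares of its root-$n$ rate and its normal limit (Zhang and Ling, 2015). Zhu and Ling (2015) recovered both without a model for $\sigma_t$, using the self-weighting of Ling (2005). Zhu (2019) treated time-varying volatility with finite variance. Both papers assume that the noise has median zero.

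She, Dai and Ling (2025), hereafter SDL, observed that heteroscedasticity can replace this assumption. If

$$
P(\varepsilon_t\le 0\mid\mathcal F_{t-1})=\tau_0\quad\text{for an unknown }\tau_0\in(0,1), \tag{1.2}
$$

then $\tau_0$ is the only level at which the conditional quantile of $y_t$ is linear in the lags. They compute the self-weighted quantile regression estimator (SQE) at every level, and then select the level by means of finitely many instruments. Their main results, Theorems 6.1 and 6.2, establish root-$n$ asymptotic normality.

These results have several restrictions. Their Assumption 6.2 postulates that the chosen instruments identify $\tau_0$, and no fixed list does so for all models (Remark 6.2 below). A moment of order $\alpha_0>1/2$ and geometrically decaying dependence are required. Finally, $p$ must be finite. For $p=\infty$ with stationary volatility, SDL obtain a rate slower than $n^{-1/2}$ under further high-level conditions, but no limiting distribution. Their Remark 6.1 leaves this inference problem open.

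Other results do not fill the gap. The AR($\infty$) theory of Berk (1974) and Gonçalves and Kilian (2007) concerns least squares with at least four moments. Zernov, Zinde-Walsh and Galbraith (2009) study quantile regressions of growing order at a known level. The levels are also known in the work of Komunjer and Vuong (2010) and Lin and Song (2026) on conditional quantile restrictions.

This paper makes three contributions.

- *Solve the inference problem for AR($\infty$).* We estimate $\tau_0$ and each $\phi_{j0}$ at the rate $n^{-1/2}$, with no logarithmic loss, and the studentized estimator has a standard normal limit. The volatility may vary with time, and no eigenvalue condition is assumed; see Theorem 6.1.

- *Remove the instrument and moment conditions.* The user supplies no instruments, and a moment of any positive order is enough. The dependence may decay at any polynomial rate, and the density need only be Hölder continuous at zero. Our identification condition holds whenever the volatility is a non-degenerate function of past noises; see Remark 3.1.

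- *Attain the optimal covariance for finite $p$.* Under the conditions of SDL, our limiting covariance matrix is no larger than theirs and is never equal to it, whichever weights and instruments they use; see Theorem 6.2.

Several ideas are borrowed. The SQE path and the sign argument for identification are due to SDL. Rich families of instruments go back to Bierens (1982), and Domínguez and Lobato (2004) stressed that a finite family may fail to identify. Optimal instruments, and their approximation by a growing number of moments, come from Chamberlain (1987) and Donald, Imbens and Newey (2003); for quantiles, see Newey and Powell (1990). Our second step compares pairs of fits in the spirit of Yatracos (1985), and its analysis uses the monotonicity device of Minty (1962). Our clipped instruments are relatives of the bounded-influence scores of Krasker and Welsch (1982).

Section 2 states the model and the assumptions. Section 3 discusses identification and defines the estimator. Section 4 shows that bounded instruments exist, Section 5 gives a rate for the pilot estimator, and Section 6 contains the main theorems. All proofs are in the Appendix.

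We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Symmetric matrices are compared in the positive semidefinite order. The positive constants $C$ and $c$ do not depend on $n$ and may change from line to line. The abbreviation "w.h.p." means with probability tending to one.

## 2. Models and Assumptions

Let $p\in\{1,2,\ldots\}\cup\{\infty\}$. We observe $y_1,\ldots,y_n$. Equation (1.1) holds for $t>t_0$, where $t_0\ge0$ is fixed, and the earlier values are $\mathcal F_{t_0}$-measurable. The noise is

$$
\varepsilon_t=\varepsilon_t(t/n),\qquad \varepsilon_t(s)=G_0(s,\eta_t,\eta_{t-1},\ldots),\quad s\in[0,1],
$$

for a measurable function $G_0$. This covers the GARCH-type noise $\varepsilon_t(s)=\eta_t\sigma_t(s)$, as well as the general noise in the supplement of SDL. Let $\varepsilon_0^{[m]}(s)$ be $\varepsilon_0(s)$ with $\eta_{-m},\eta_{-m-1},\ldots$ replaced by an independent copy.

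**Assumption 2.1.** $|\phi_{j0}|\le Cc_0^j$ for some $c_0\in(0,1)$, and $\phi_0(z)=1-\sum_j\phi_{j0}z^j$ has no zero in $|z|\le1$.

**Assumption 2.2.** There are $\alpha,\kappa\in(0,1]$, $C_0\ge1$ and a partition of $[0,1]$ into finitely many intervals such that:

(i) $E|\varepsilon_0(s)|^\alpha\le C_0$ for all $s$, and $E|y_t|^\alpha\le C_0$ for $t\le t_0$;

(ii) $E|\varepsilon_0(s)-\varepsilon_0(s')|^\alpha\le C_0|s-s'|^\kappa$ for $s,s'$ in the same interval;

(iii) $E|\varepsilon_0(s)-\varepsilon_0^{[m]}(s)|^\alpha\le C_0m^{-\kappa}$ for all $s$ and all $m\ge1$.

**Assumption 2.3.** For each $s$, almost surely, the conditional law of $\varepsilon_t(s)$ given $\mathcal F_{t-1}$ has a distribution function $F_{t,s}$ and a density $f_{t,s}$ such that, for all $x$,

$$
F_{t,s}(0)=\tau_0,\qquad 0<f_{t,s}(x)\le C_0,\qquad |f_{t,s}(x)-f_{t,s}(0)|\le C_0|x|^\kappa .
$$

The level $\tau_0$ lies in a known non-degenerate compact interval $\mathcal T\subset(0,1)$.

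The constants $\alpha$ and $\kappa$ may be arbitrarily small, and the estimator does not use them. We abbreviate $F_t=F_{t,t/n}$ and $f_t=f_{t,t/n}$.

By Assumption 2.1, $1/\phi_0(z)=\sum_{j\ge0}\pi_jz^j$ with geometrically decaying $\pi_j$. The stationary counterpart of $y_t$ is $y_t(s)=\sum_{j\ge0}\pi_j\{\mu_0+\varepsilon_{t-j}(s)\}$. Let $S$ be uniform on $[0,1]$ and independent of $\{\eta_t\}$. We write $\bar P$, $\bar E$ and $\|\cdot\|$ for probability, expectation and $L^2$ norm on the enlarged space. Put

$$
\varepsilon=\varepsilon_0(S),\qquad Y_0=1,\qquad Y_j=y_{-j}(S)\ \ (j\ge1),\qquad \mathcal G=\sigma(S,Y_1,Y_2,\ldots).
$$

Thus $\mathcal G$ records the date and the observed past.

Let $G$ be the conditional distribution function of $\varepsilon$ given $\mathcal G$, and let $g=\bar E[f_{0,S}(0)\mid\mathcal G]$. As a mixture of the functions $F_{0,s}$, $G$ is strictly increasing and $C_0$-Lipschitz, and

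$$
0<g\le C_0,\qquad |G(x)-\tau_0-gx|\le C_0|x|^{1+\kappa}. \tag{2.1}
$$

We write $Q_\tau=G^{-1}(\tau)$.

## 3. Identification and Estimation Strategy

### 3.1 The identification of $\tau_0$ from the observed past

A *linear form* is a finite sum $\sum_{0\le j\le p}\delta_jY_j$. When $p<\infty$, we call a random variable *trivial* if it is a.s. constant. When $p=\infty$, we call it trivial if it is a.s. a function of $S$.

**Assumption 3.1.** The variable $g$ is not trivial, and $Q_\tau$ is not trivial for any $\tau\in\mathcal T\setminus\{\tau_0\}$.

SDL show that a non-degenerate positive variable is not a linear form. For a growing order we need the corresponding fact about limits of linear forms.

**Lemma 3.1.** *Let Assumptions 2.1–2.3 hold. Suppose that linear forms $\sum_j\delta_{kj}Y_j$ converge in probability to a finite $X\ge0$ as $k\to\infty$. Then $\delta_{kj}\to0$ for every $j\ge1$, and $X$ is trivial.*

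**Remark 3.1.** Suppose that $\varepsilon_t(s)=\eta_t\sigma_t(s)$, where $\sigma_t(s)$ is a function of $s$ and $\varepsilon_{t-1}(s),\varepsilon_{t-2}(s),\ldots$, as in the usual GARCH models. Then $\sigma_0(S)$ is $\mathcal G$-measurable, and $1/g$ and $Q_\tau$, $\tau\neq\tau_0$, are non-zero multiples of it. Hence Assumption 3.1 holds if $\sigma_t(s)$ is non-degenerate for a set of $s$ of positive measure.

**Remark 3.2.** For $p<\infty$, Assumption 3.1 is necessary for instruments to identify the parameters with a nonsingular Jacobian. If $Q_\tau$ is constant, the quantile restriction given $\mathcal G$ also holds at level $\tau$, with intercept $\mu_0+Q_\tau$. If $g$ is constant, the derivative of any moment condition in $\mu$ is $-g$ times its derivative in $\tau$.

### 3.2 Three-step estimation procedure

Set

$$
q_n=\lfloor(\log n)^{3/2}\rfloor,\qquad N_n=e^{(\log n)^{1/2}},\qquad \lambda_n=e^{-(\log n)^{9/10}} .
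$$

Let $p_n=p$ if $p<\infty$, and $p_n=q_n$ otherwise. Define

$$
Z_{t-1}=(1,y_{t-1},\ldots,y_{t-p_n})^\top,\qquad \theta_0=(\mu_0,\phi_{10},\ldots,\phi_{p_n0})^\top,\qquad \beta_0=(\tau_0,\theta_0^\top)^\top .
$$

We write $\mathbb P_nx_t=n^{-1}\sum_{t=q_n+1}^nx_t$, $\psi_\tau(x)=\tau-I(x\le0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. The self-weight, the clipping function and its primitive are

$$
w_t=\min\{1,(2-|Z_{t-1}|/N_n)_+\},\qquad \chi(x)=\max\{-1,\min(x,1)\},\qquad \Psi(x)=\int_0^x\chi .
$$

Fix an enumeration $(b_l,d_l)_{l\ge1}$ of all pairs of the following kind. The function $b_l$ is a polynomial with rational coefficients in finitely many of $s,\arctan x_1,\arctan x_2,\ldots$. The vector $d_l=(d_{lj})_{0\le j\le p}$ is rational and finitely supported.

Let $L_n$ be the largest $L\le\log n$ such that, for all $l\le L$, the pair $(b_l,d_l)$ involves no lag beyond $\log n$, and $|d_l|$, $\sup|b_l|$ and the Lipschitz constant of $b_l$ are at most $\log n$. Then $L_n\to\infty$. Put

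$$
b_{lt}=b_l(t/n,y_{t-1},y_{t-2},\ldots),\qquad h_{lt}(\gamma)=w_t\,\chi(b_{lt}-\gamma^\top Z_{t-1}).
$$

*Step 1.* For each $\tau$ in $\mathcal T_n=\mathcal T\cap n^{-1}\mathbb Z$, compute an SQE

$$
\check\theta_n(\tau)\in\arg\min_{|\theta|\le N_n}\mathbb P_n\,w_t\rho_\tau(y_t-\theta^\top Z_{t-1}).
$$

*Step 2.* Let $\tilde\tau_n$ minimize over $\mathcal T_n$ the criterion

$$
\Lambda_n(\tau)=\max_{\tau'\in\mathcal T_n\setminus\{\tau\}}\ \max_{l\le L_n}\Big|\mathbb P_n\,h_{lt}\Big(\frac{\check\theta_n(\tau)-\check\theta_n(\tau')}{\tau-\tau'}\Big)\psi_\tau\big(y_t-\check\theta_n(\tau)^\top Z_{t-1}\big)\Big| .
$$

The pilot estimator $\tilde\beta_n$ consists of $\tilde\tau_n$ and $\tilde\theta_n=\check\theta_n(\tilde\tau_n)$.

*Step 3.* Following Powell (1991), put $\hat g_t=\tfrac12n^{1/4}I(-n^{-1/4}<y_t-\tilde\theta_n^\top Z_{t-1}\le n^{-1/4})$. For $l\le L_n$, solve the convex problem

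$$
\hat\gamma_l=\arg\min_\gamma\Big\{\mathbb P_n\,w_t\hat g_t\Psi(b_{lt}-\gamma^\top Z_{t-1})+d_l^\top\gamma+\tfrac12\lambda_n|\gamma|^2\Big\}. \tag{3.1}
$$

Form the instrument vector $\hat H_t=(w_tZ_{t-1}^\top,h_{1t}(\hat\gamma_1),\ldots,h_{L_nt}(\hat\gamma_{L_n}))^\top$ and the matrices

$$
\hat A_n=\mathbb P_n\hat H_t(1,-\hat g_tZ_{t-1}^\top),\qquad \hat\Omega_n=\mathbb P_n\hat H_t\hat H_t^\top,
$$

$$
\hat J_n=\hat A_n^\top(\hat\Omega_n+\lambda_nI)^{-1}\hat A_n,\qquad \hat B_n=\hat J_n^{-1}\hat A_n^\top(\hat\Omega_n+\lambda_nI)^{-1}. \tag{3.2}
$$

Take $\hat B_n=0$ if $\hat J_n$ is singular. Starting from $\beta^{(0)}=\tilde\beta_n$, iterate

$$
\beta^{(i+1)}=\beta^{(i)}-\hat B_n\,\mathbb P_n\hat H_t\,\psi_{\tau^{(i)}}(y_t-\theta^{(i)\top}Z_{t-1}) \tag{3.3}
$$

$\lceil\log n\rceil$ times. The result is our estimator $\hat\beta_n=(\hat\tau_n,\hat\theta_n^\top)^\top$, with $\hat\theta_n=(\hat\mu_n,\hat\phi_{1n},\ldots,\hat\phi_{p_nn})^\top$. Its asymptotic covariance is estimated by

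$$
\hat V_n=\hat\tau_n(1-\hat\tau_n)\hat B_n\hat\Omega_n\hat B_n^\top .
$$

## 4. Existence of Bounded Instruments

Dropping the index $t$ means evaluation at $(S,Y_1,Y_2,\ldots)$. This defines $Z$, $w$, $b_l$ and $h_l(\gamma)$. Put

$$
D_\tau=1,\qquad D_j=-gY_j,\qquad D=(D_\tau,D_0,\ldots,D_{p_n})^\top=(1,-gZ^\top)^\top .
$$

The vector $D$ is the gradient of $\tau-G((\theta-\theta_0)^\top Z)$ at $\beta_0$. We label coordinates by $\tau,0,1,\ldots$, and denote the unit vectors by $e_\tau,e_0,e_1,\ldots$. Let $\mathcal I=\{\tau,0,1,\ldots,p\}$ if $p<\infty$, and $\mathcal I=\{\tau,1,2,\ldots\}$ if $p=\infty$.

A *local instrument* is a bounded $\mathcal G$-measurable variable $H^*$ that vanishes outside

$$
\mathcal B_R=\{|Y_j|\le Rj^{2/\alpha}\text{ for all }1\le j\le p\}
$$

for some $R$. It *represents* a sequence $a$ if $\bar E[H^*D_i]=a_i$ for every coordinate $i$. When $p=\infty$, this is an infinite system of equations. Its solvability is the reason for the root-$n$ rate.

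**Theorem 4.1.** *Under Assumptions 2.1–2.3 and 3.1, each $e_i$ with $i\in\mathcal I$ is represented by a local instrument.*

The next lemma takes the place of an eigenvalue assumption. Let $\ell_n=e^{-(\log n)^{4/5}}$ and $\Sigma_n=\bar E[wgZZ^\top]$.

**Lemma 4.1.** *Under Assumptions 2.1–2.3, $\sup_{|\delta|=1}\bar P(|\delta^\top Z|\le\ell_n)\to0$. Consequently, $\Sigma_n\ge c\ell_n^2I$ for large $n$.*

Let $\gamma_l$ minimize $\bar E[wg\Psi(b_l-\gamma^\top Z)]+d_l^\top\gamma+\frac12\lambda_n|\gamma|^2$, the population version of (3.1). Put

$$
H=(wZ^\top,h_1(\gamma_1),\ldots,h_{L_n}(\gamma_{L_n}))^\top,\qquad A_n=\bar E[HD^\top],\qquad \Omega_n=\bar E[HH^\top].
$$

Define $J_n$ and $B_n$ from $A_n$ and $\Omega_n$ as in (3.2), and let $V_n=\tau_0(1-\tau_0)B_n\Omega_nB_n^\top$.

**Lemma 4.2.** *Let Assumptions 2.1–2.3 hold. Suppose that a local instrument $H^*$ represents a finitely supported rational $a$, and let $\epsilon>0$. There are positive integers $M$ and $l$, independent of $n$, such that for large $n$*

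$$
\|Mh_l(\gamma_l)-H^*\|\le\epsilon,\qquad \bar E[Mh_l(\gamma_l)D]=a+x_ne_\tau+z_n,
$$

*where $|x_n|\le\epsilon$, $|z_n|\le M\lambda_n^{1/2}$, and the $\tau$-coordinate of $z_n$ is zero.*

The polynomials $b_l$ approximate $H^*$ at an unknown rate. The point of Lemma 4.2 is that (3.1) makes the error in the $p_n+1$ AR coordinates of order $\lambda_n^{1/2}$, whatever that rate is.

**Theorem 4.2.** *Under Assumptions 2.1–2.3 and 3.1, the following hold.*

*(i) For large $n$, $J_n\ge\ell_n^5I$ and $cN_n^{-2}I\le V_n\le\ell_n^{-5}I$.*

*(ii) $\limsup_n e_i^\top V_ne_i<\infty$ for every $i\in\mathcal I$.*

*(iii) If $p<\infty$, then*

$$
V_n\to V_*:=\tau_0(1-\tau_0)\lim_{R\to\infty}M_R^{-1},\qquad M_R=\bar E[DD^\top I(|Z|\le R)].
$$

If $\bar E|D|^2<\infty$, then $V_*=\tau_0(1-\tau_0)\{\bar E[DD^\top]\}^{-1}$, which is the usual optimal-instrument covariance. The limit in (iii) exists without that moment.

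## 5. Asymptotic Theory of the Pilot Estimator

A *$K$-family* is a union of at most $\log^4n$ sets $\{\varphi_\gamma\}$ of non-random functions of $(s,x_1,\ldots,x_{q_n})$. In each set, $\gamma$ ranges over a subset of $\{\gamma\in\mathbb R^{p_n+1}:|\gamma|\le n^2\}$. The functions are bounded by $K$, are $K$-Lipschitz in their arguments and in $\gamma$, and vanish when $|(1,x_1,\ldots,x_{p_n})|>2N_n$. Write $\varphi_t=\varphi(t/n,y_{t-1},\ldots,y_{t-q_n})$ and

$$
I_t(\delta)=I\{y_t\le(\theta_0+\delta)^\top Z_{t-1}\},\qquad m_t(\delta)=I_t(\delta)-F_t(\delta^\top Z_{t-1}).
$$

**Lemma 5.1.** *Let Assumptions 2.1–2.3 hold and put $\nu=\kappa\min(\alpha,\kappa)/30$. For any sequence of $K_n$-families with $1\le K_n\le n^3$, the following bounds hold uniformly over $\varphi$ in the family and over $|\delta|\le2N_n$.*

*(i) If all members are bounded by one, then $\mathbb P_n\varphi_tm_t(\delta)=O_p(n^{-1/2}\log^2n)$. Moreover, for fixed $c\in(0,1/2)$,*

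$$
\sup_{|\delta|\le n^{-c}}\big|\mathbb P_n\varphi_t\{m_t(\delta)-m_t(0)\}\big|=O_p(n^{-1/2-c/3}).
$$

*(ii) Each of the following differences is $O_p(K_nn^{-\nu})$:*

$$
\mathbb P_n\varphi_t-\bar E\varphi,\qquad \mathbb P_n\varphi_tI_t(\delta)-\bar E[\varphi G(\delta^\top Z)],\qquad \mathbb P_n\varphi_tf_t(0)-\bar E[\varphi g].
$$

The instruments of Step 2 detect a wrong level with a strength that does not decline as $p_n$ grows.

**Lemma 5.2.** *Under Assumptions 2.1–2.3 and 3.1, there are $c>0$ and $L<\infty$ such that, for all large $n$, all $\tau\in\mathcal T\setminus\{\tau_0\}$ and all $\delta\in\mathbb R^{p_n+1}$,*

$$
\max_{l\le L}\Big|\bar E\Big[h_l\Big(\frac{\delta}{\tau-\tau_0}\Big)\{\tau-G(\delta^\top Z)\}\Big]\Big|\ge c\,|\tau-\tau_0| .
$$

**Theorem 5.1.** *Under Assumptions 2.1–2.3 and 3.1, w.h.p. $|\tilde\tau_n-\tau_0|\le n^{-\nu/8}$ and $|\tilde\theta_n-\theta_0|\le n^{-\nu/16}$.*

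**Remark 5.1.** SDL need $\alpha_0>1/2$ because they approximate the expected score by its stationary counterpart to within $o(n^{-1/2})$ at every level. We need that approximation only to within some negative power of $n$. The remaining accuracy comes from (3.3), since $\psi_{\tau_0}(\varepsilon_t)$ is an exact martingale difference.

## 6. Asymptotic Theory of $\hat\tau_n$ and $\hat\theta_n$

### 6.1 The asymptotic normality

Let $H_t$ be $\hat H_t$ with each $\hat\gamma_l$ replaced by $\gamma_l$. The following is our main result.

**Theorem 6.1.** *Let $p\le\infty$, and let Assumptions 2.1–2.3 and 3.1 hold.*

*(i) For some $c>0$,*

$$
\big|\hat\beta_n-\beta_0+B_n\mathbb P_nH_t\psi_{\tau_0}(\varepsilon_t)\big|=O_p(n^{-1/2-c}),\qquad |\hat V_n-V_n|=O_p(n^{-c}).
$$

*(ii) For fixed $r$ and any non-random $r\times(p_n+2)$ matrices $\Pi_n$ with orthonormal rows,*

$$
\sqrt n\,(\Pi_n\hat V_n\Pi_n^\top)^{-1/2}\,\Pi_n(\hat\beta_n-\beta_0)\overset{d}{\longrightarrow}N(0,I_r).
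$$

*(iii) $\hat\tau_n-\tau_0=O_p(n^{-1/2})$, and $\hat\phi_{jn}-\phi_{j0}=O_p(n^{-1/2})$ for every fixed $j$.*

By (ii), the Wald statistic for $r$ independent linear restrictions on $\beta_0$ has a $\chi_r^2$ limit under the null. This gives confidence intervals and a test of $\tau_0=1/2$ without a bootstrap.

**Remark 6.1.** For $p=\infty$, the intercept is covered by (ii), but it cannot be added to (iii). Suppose that the series is stationary, with finite variance and mean $m\ne0$, and let $H_\mu=e_0^\top B_nH$. Since $B_nA_n=I$,

$$
|m|=\Big|\bar E\Big[H_\mu g\Big(m-p_n^{-1}\sum_{j=1}^{p_n}Y_j\Big)\Big]\Big|\le C_0\|H_\mu\|\,\Big\|m-p_n^{-1}\sum_{j=1}^{p_n}Y_j\Big\| .
$$

The mean ergodic theorem then gives $e_0^\top V_ne_0\to\infty$.

### 6.2 The comparison with the two-step estimator

Let $p<\infty$. We first restate the result of SDL in our notation. They choose a weight $w^\circ>0$ and instruments $w_1^\circ,\ldots,w_L^\circ$. These are functions of the date and finitely many lags, and they remain bounded after multiplication by monomials of degree at most four in $Y_1,\ldots,Y_p$.

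Let $\delta_0(\tau)$ be the root of $\bar E[w^\circ Z\{\tau-G(\delta^\top Z)\}]=0$, which is unique by their Theorem 4.1. Put $g_l(\tau)=\bar E[w_l^\circ\{\tau-G(\delta_0(\tau)^\top Z)\}]$ and $\Sigma=\bar E[w^\circ gZZ^\top]$. The derivatives at $\tau_0$ are

$$
\delta_0'=\Sigma^{-1}\bar E[w^\circ Z],\qquad g_l'=\bar E[w_l^\circ(1-gZ^\top\delta_0')].
$$

Their Assumption 6.2 requires that $\sum_lg_l^2(\tau)>0$ for $\tau\ne\tau_0$, and that $\sum_l(g_l')^2>0$. Define

$$
h^\circ=-\frac{\sum_lg_l'\{w_l^\circ-\bar E[w_l^\circ gZ^\top]\Sigma^{-1}w^\circ Z\}}{\sum_l(g_l')^2},\qquad
H^\circ=\begin{pmatrix}h^\circ\\ \Sigma^{-1}w^\circ Z+\delta_0'h^\circ\end{pmatrix}. \tag{6.1}
$$

The joint limiting covariance of their estimators is $\Gamma=\tau_0(1-\tau_0)\bar E[H^\circ H^{\circ\top}]$. Its diagonal blocks are the quantities $\gamma_1^2$ and $\Gamma_1$ of their Theorems 6.1 and 6.2.

**Theorem 6.2.** *Let $p<\infty$.*

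*(i) Under Assumptions 2.1–2.3 and 3.1, $\sqrt n(\hat\beta_n-\beta_0)\overset{d}{\longrightarrow}N(0,V_*)$ and $\hat V_n\overset{p}{\longrightarrow}V_*$.*

*(ii) Under the same assumptions, $V_*\le\tau_0(1-\tau_0)\bar E[XX^\top]$ for every square-integrable $\mathcal G$-measurable vector $X$ such that $XD^\top$ is integrable and $\bar E[XD^\top]=-I$.*

*(iii) The conditions of Theorems 6.1 and 6.2 of SDL imply Assumptions 2.1–2.3 and 3.1. Under those conditions, $V_*\le\Gamma$ and $V_*\ne\Gamma$.*

**Remark 6.2.** The extension is strict even for Gaussian innovations. Take $\theta_0=0$ and $\sigma_t=1+I(\varepsilon_{t-k}>0)=1+I(\eta_{t-k}>0)$, where $k$ exceeds $p$ and every lag used by the $w_l^\circ$. Then $y_t$ is independent of the regressors and the instruments. Hence all $g_l$ vanish identically, and Assumption 6.2 of SDL fails. Theorems 6.1 and 6.2(i) apply by Remark 3.1.

**Remark 6.3.** The gain can also be one of rate. Suppose that the noise is of GARCH type, with $\sigma_t(s)$ bounded above and $E\eta_t^2=\infty$. By Fatou's lemma, $\bar E(D^\top v)^2<\infty$ for every $v$ in the range of $V_*$. Since $g$ is bounded below, the lag coordinates of such a $v$ vanish. Hence $\hat\phi_{jn}-\phi_{j0}=o_p(n^{-1/2})$, whereas $\Gamma$ is positive definite.

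**Remark 6.4.** The optimality in Theorem 6.2(ii) is among influence functions $X\psi_{\tau_0}(\varepsilon)$, that is, among methods based on restriction (1.2). For $p=\infty$, we prove that the variances of $\hat\tau_n$ and $\hat\phi_{jn}$ in $V_n$ are bounded and consistently estimated. We do not claim that they converge or are optimal. The tuning sequences were chosen to suit the proofs, and we have not studied finite-sample performance.

## Appendix: Proofs

Solving (1.1) gives

$$
y_t=\sum_{0\le j<t-t_0}\pi_j(\mu_0+\varepsilon_{t-j})+\iota_t, \tag{A.1}
$$

where $\iota_t$ depends only on the initial values and $E|\iota_t|^\alpha$ decays geometrically in $t$. By subadditivity of $|x|^\alpha$, both $E|y_t|^\alpha$ and $\bar E|Y_j|^\alpha$ are uniformly bounded. Thus $\bar P(\mathcal B_R^c)\le CR^{-\alpha}\sum_jj^{-2}$. Since $N_n$ eventually exceeds every power of $p_n$,

$$
\lim_{R\to\infty}\bar P(\mathcal B_R)=1,\qquad w=1\text{ on }\mathcal B_R\text{ for all }n\ge n(R). \tag{A.2}
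$$

The truncation error $\omega_t=\sum_{j>p_n}\phi_{j0}y_{t-j}$ is zero if $p<\infty$. Otherwise it satisfies $E|\omega_t|^\alpha\le Cc_0^{\alpha q_n}$. Together with the bound on $f_t$, this shows that w.h.p.

$$
\max_{q_n<t\le n}|\omega_t|\le n^{-2}<\min_{q_n<t\le n}|\varepsilon_t|. \tag{A.3}
$$

On this event $I_t(0)=I(\varepsilon_t\le0)$.

The polynomials $b_l$ are dense in $L^1(\mathcal G)$, by martingale convergence and the Weierstrass theorem. We also use repeatedly that $q_n$, $N_n$, $\ell_n^{-1}$ and $\lambda_n^{-1}$ are $n^{o(1)}$, and that each of them eventually exceeds every fixed power of the preceding one.

**Proof of Lemma 3.1.** Let $\mathcal A_j=\sigma(S,\eta_{-j},\eta_{-j-1},\ldots)$. For $j\ge1$, $Y_j$ is $\mathcal A_j$-measurable. Given $\mathcal A_{j+1}$, it has a positive density bounded by $C_0$. Hence, for any $\mathcal A_{j+1}$-measurable $U$ and any $b\ne0$,

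$$
\bar P(|bY_j+U|\le x)\le2C_0x/|b|,\qquad \bar P(bY_j+U<0)>0. \tag{A.4}
$$

We argue by induction on $j$. Suppose that $\delta_{ki}\to0$ for $1\le i<j$. Then $\delta_{k0}+\sum_{i\ge j}\delta_{ki}Y_i\to X$ in probability. Apply the first part of (A.4) to the difference of two terms of this sequence. It shows that $(\delta_{kj})_k$ is Cauchy, with some limit $b$. Therefore $X-bY_j$ is a.s. equal to an $\mathcal A_{j+1}$-measurable variable. As $X\ge0$, the second part of (A.4) forces $b=0$.

If $p<\infty$, we conclude that $X=\lim_k\delta_{k0}$ is constant. If $p=\infty$, then $X$ is $\mathcal A_j$-measurable for every $j$, up to null sets. By Fubini's theorem and Kolmogorov's zero–one law, $X$ is a function of $S$. ∎

**Proof of Theorem 4.1.** For a finitely supported $v$, write $D[v]=\sum_iv_iD_i=v_\tau-g\sum_{j\ge0}v_jY_j$. Suppose that $D[v^k]\to0$ in probability.

If $|v^k_\tau|$ stayed away from zero along a subsequence, the linear forms $\sum_jv_j^kY_j/v_\tau^k$ would converge to $1/g>0$. By Lemma 3.1, $g$ would be trivial. Hence $v_\tau^k\to0$, and so $\sum_jv_j^kY_j\to0$ in probability. Lemma 3.1 now gives $v_j^k\to0$ for $j\ge1$. If $p<\infty$, then $v_0^k\to0$ as well. Thus $v_i^k\to0$ for every $i\in\mathcal I$.

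Fix $i\in\mathcal I$. There is an integer $R$ such that

$$
|v_i|\le R\,\bar E\big[I(\mathcal B_R)|D[v]|\big]\quad\text{for all finitely supported }v.
$$

Otherwise there would be $v^R$ with $v_i^R=1$ and $\bar E[I(\mathcal B_R)|D[v^R]|]<1/R$. By (A.2), $D[v^R]\to0$ in probability, which contradicts the previous paragraph.

Hence $I(\mathcal B_R)D[v]\mapsto v_i$ is a well-defined linear functional of norm at most $R$ on a subspace of $L^1(\mathcal G)$. By the Hahn–Banach theorem, it is given by integration against an element of $L^\infty(\mathcal G)$. Multiplying that element by $I(\mathcal B_R)$ gives the required instrument. ∎

**Proof of Lemma 4.1.** For a polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients. If $\deg P<d$ and $\zeta\in\mathbb C$, then

$$
|(z-\zeta)P|\ge d^{-1}\max(1,|\zeta|)\,|P|. \tag{A.5}
$$

For $|\zeta|\ge1$, this follows from the identity $P=\sum_{i<d}(z/\zeta)^i(1-z/\zeta)P$ modulo $z^d$. The case $0<|\zeta|<1$ follows by reversing the coefficients, and $\zeta=0$ is immediate.

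Let $q=q_n$, $k=\lceil\sqrt q\rceil$ and $d=q+k-1$. For a unit vector $b\in\mathbb R^q$, let $T$ be the $k\times d$ matrix with $(Ty)_i=\sum_{j=1}^qb_jy_{j+i}$ for $0\le i<k$. For $u\in\mathbb R^k$, the vector $T^\top u$ lists the coefficients of the product of the polynomials with coefficients $u$ and $b$. Factor the first of these as $u_*\prod_i(z-\zeta_i)$. Then $|u|\le2^k|u_*|\prod_i\max(1,|\zeta_i|)$, and repeated use of (A.5) gives

$$
|T^\top u|\ge(2d)^{-k}|u|.
$$

So all singular values of any submatrix formed by $r$ rows of $T$ are at least $(2d)^{-k}$.

Put $x=\ell_n^{1/2}$, and fix $b_0\in\mathbb R$ and $r$ rows. Consider the set of $y\in\mathbb R^d$ such that $|y|\le d^{2/\alpha}$ and $|b_0+(Ty)_i|\le x$ for those rows. Decomposing $y$ along the row space and its orthogonal complement shows that this set has volume at most $(2d^{2/\alpha})^d\{2x(2d)^k\}^r$.

The vector $Y=(Y_1,\ldots,Y_d)^\top$ has a density bounded by $C_0^d$, and $\bar P(|Y|>d^{2/\alpha})\le C/d$. The $k$ variables $(TY)_i$ have the same law. If $\mathcal N$ counts the indices $i$ with $|b_0+(TY)_i|\le x$, then

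$$
\bar P\Big(\Big|b_0+\sum_{j=1}^qb_jY_j\Big|\le x\Big)=\frac{\bar E\mathcal N}{k}\le\frac rk+\bar P(\mathcal N\ge r)\le\frac rk+\frac Cd+2^k(2C_0d^{2/\alpha})^d\{2x(2d)^k\}^r .
$$

Take $r=\lceil\epsilon k\rceil$ with $\epsilon\in(0,1)$. The logarithm of the last term is at most

$$
C(\log n)^{3/2}\log\log n-c\,\epsilon(\log n)^{3/4+4/5},
$$

which tends to $-\infty$. As $\epsilon$ is arbitrary, the probability tends to zero uniformly in $b$ and $b_0$.

Now let $|\delta|=1$, padded with zeros if $p_n<q$. If its lag part has norm at least $\ell_n^{1/2}$, divide by that norm and use the bound just proved. Otherwise its intercept exceeds $3/4$ in absolute value. Then $|\delta^\top Z|\le\ell_n$ implies $|Y|\ge\ell_n^{-1/2}/2$, an event of probability at most $Cd\ell_n^{\alpha/2}\to0$.

For the last assertion, choose $g_0>0$ with $\bar P(g\ge g_0)\ge3/4$. For large $n$, the event $\{w=1,\ g\ge g_0,\ |\delta^\top Z|>\ell_n\}$ has probability at least $1/2$. Hence $\delta^\top\Sigma_n\delta\ge g_0\ell_n^2/2$. ∎

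**Proof of Lemma 4.2.** The first-order condition for $\gamma_l$ is

$$
\bar E[g\,h_l(\gamma_l)Z]=d_l+\lambda_n\gamma_l. \tag{A.6}
$$

Choose an integer $M$ such that $h^*=H^*/M$ is bounded by one. Given $\epsilon'>0$, choose $l$ with $d_l=-(a_j)_{j\ge0}/M$ and $\bar E|b_l-h^*|\le\epsilon'$. For large $n$ we have $\bar E[gh^*Z]=d_l$, and $wh^*=h^*$ by (A.2).

Let $X=b_l-\gamma_l^\top Z$. The function $\chi$ is nondecreasing and 1-Lipschitz, and $\chi(h^*)=h^*$. Therefore, using (A.6),

$$
\begin{aligned}
\bar E[wg\{\chi(X)-h^*\}^2]&\le\bar E[wg\{\chi(X)-h^*\}(X-h^*)]\\
&=\bar E[wg\{\chi(X)-h^*\}(b_l-h^*)]-\lambda_n|\gamma_l|^2\\
&\le2C_0\epsilon'-\lambda_n|\gamma_l|^2 .
\end{aligned}
$$

It follows that $\lambda_n|\gamma_l|^2\le2C_0\epsilon'$. It also follows that, for every $x>0$,

$$
\|h_l(\gamma_l)-h^*\|^2\le4\bar P(g<x)+2C_0\epsilon'/x .
$$

Choose $x$, and then $\epsilon'\le1/(2C_0)$, so that the right side is at most $\epsilon^2/M^2$. The conclusion holds with $x_n=\bar E[Mh_l(\gamma_l)-H^*]$ and $z_n=(0,-M\lambda_n\gamma_l^\top)^\top$. ∎

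**Proof of Theorem 4.2.** (i) Apply Lemma 4.2, with $\epsilon=1/2$, to an instrument that represents $e_\tau$. Let $v=(u,\delta^\top)^\top$. The row of $A_n$ belonging to $h_l$ gives

$$
|u|\le2M(|A_nv|+\lambda_n^{1/2}|\delta|).
$$

The first $p_n+1$ entries of $A_nv$ form the vector $u\bar E[wZ]-\Sigma_n\delta$. By Lemma 4.1,

$$
|\delta|\le C\ell_n^{-2}(|A_nv|+2N_n|u|).
$$

Since $\ell_n^{-2}N_n\lambda_n^{1/2}\to0$, these inequalities yield $|v|\le C\ell_n^{-2}N_n|A_nv|$. Also $|\Omega_n+\lambda_nI|\le5N_n^2$. Hence $J_n\ge c\ell_n^4N_n^{-4}I\ge\ell_n^5I$. The upper bound on $V_n$ follows from

$$
V_n\le\tau_0(1-\tau_0)B_n(\Omega_n+\lambda_nI)B_n^\top=\tau_0(1-\tau_0)J_n^{-1}. \tag{A.7}
$$

For the lower bound, note that $\bar E[B_nHD^\top]=I$ and that $H$ vanishes when $|Z|>2N_n$. The matrix Cauchy–Schwarz inequality gives

$$
V_n\ge\tau_0(1-\tau_0)\{\bar E[DD^\top I(|Z|\le2N_n)]\}^{-1}\ge cN_n^{-2}I. \tag{A.8}
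$$

(ii) Put $|a|_n=(a^\top J_n^{-1}a)^{1/2}$. We have $A_nJ_n^{-1}A_n^\top\le\Omega_n+\lambda_nI$, because conjugating the left side by $(\Omega_n+\lambda_nI)^{-1/2}$ gives an orthogonal projection. In the setting of Lemma 4.2, this implies

$$
\big|\bar E[Mh_l(\gamma_l)D]\big|_n\le\|H^*\|+\epsilon+M\lambda_n^{1/2}.
$$

By (i), $|z_n|_n\le M\lambda_n^{1/2}\ell_n^{-5/2}\to0$. The triangle inequality now gives

$$
|a|_n\le\|H^*\|+\epsilon+\epsilon|e_\tau|_n+o(1).
$$

Taking $a=e_\tau$ and $\epsilon=1/2$ shows that $|e_\tau|_n$ is bounded. For a general $a$, we may then let $\epsilon\to0$ to obtain

$$
\limsup_n|a|_n\le\|H^*\|. \tag{A.9}
$$

Part (ii) follows from (A.7), (A.9) and Theorem 4.1.

(iii) By Theorem 4.1, $M_R$ is nonsingular for large $R$. It increases with $R$, so $M_R^{-1}$ decreases to a limit. Inequality (A.8) gives $V_n\ge V_*$.

For rational $a$, the local instrument $I(|Z|\le R)D^\top M_R^{-1}a$ represents $a$ and has squared norm $a^\top M_R^{-1}a$. By (A.7) and (A.9), $\limsup_na^\top V_na\le a^\top V_*a$. So $a^\top V_na\to a^\top V_*a$ for all rational $a$, and polarization completes the proof. ∎

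**Proof of Lemma 5.1.** (i) Take nets of mesh $n^{-4}$ in the ranges of $\gamma$ and $\delta$. The total number of net points has logarithm $O(q_n\log n)=o(\log^3n)$.

Moving to the nearest net point changes $\varphi_t$ by at most $1/n$. When $|Z_{t-1}|\le2N_n$, it changes $F_t(\delta^\top Z_{t-1})$ by at most $C/n$. If (A.3) also holds, the net point $\delta'$ satisfies

$$
|I_t(\delta)-I(\varepsilon_t\le\delta'^\top Z_{t-1})|\le I(|\varepsilon_t-\delta'^\top Z_{t-1}|\le1/n). \tag{A.10}
$$

We use the inequality of Freedman (1975): if martingale differences are bounded by 2 and their conditional variances sum to at most $nv$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2nv+4x)\}$. The maximum over the net of such averages is therefore

$$
O_p\big\{(v\log^3n/n)^{1/2}+\log^3n/n\big\}.
$$

The right side of (A.10) has conditional mean at most $2C_0/n$, so its average is uniformly $O_p(\log^3n/n)$. At the net points, take $v=1$ for the first assertion and $v=CN_nn^{-c}$ for the second.

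(ii) Let $\xi_t=(t/n,\varepsilon_t,y_{t-1},\ldots,y_{t-q_n})$ and $\xi_t(s)=(s,\varepsilon_t(s),y_{t-1}(s),\ldots,y_{t-q_n}(s))$. Consider a class of 1-Lipschitz functions $\Phi$, bounded by one, that has a $1/n$-net in the supremum norm of log-cardinality at most $\log^3n$. We claim that, with $\nu_0=\min(\alpha,\kappa)/5$,

$$
\sup_\Phi|\mathbb P_n\Phi(\xi_t)-\bar E\Phi(\xi_0(S))|=O_p(n^{-\nu_0}). \tag{A.11}
$$

Let $m=\lceil\sqrt n\rceil$. Obtain $\xi_t'$ from $\xi_t(t/n)$ by replacing $\eta_{t-m},\eta_{t-m-1},\ldots$ with an independent copy, using a new copy for each $t$.

Discard the $O(m)$ indices for which $t\le m+t_0$ or $[(t-m)/n,t/n]$ contains an endpoint of the partition. For the other indices, split the moving averages in (A.1) and in $y_t(s)$ at total lag $m/2$. Assumption 2.2(ii) and (iii) bound the recent terms, and the geometric decay of $\pi_j$ bounds the remote ones. This gives

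$$
E|\xi_t-\xi_t'|^\alpha\le Cq_n\{(m/n)^\kappa+m^{-\kappa}\}\le Cq_nn^{-\kappa/2}.
$$

Similarly, $E|\xi_0(s)-\xi_0(t/n)|^\alpha\le n^{-\alpha}+Cq_nn^{-\kappa}$ for $s\in[(t-1)/n,t/n]$.

Every $\Phi$ satisfies $|\Phi(x)-\Phi(x')|\le2|x-x'|^\alpha$. Hence we may replace $\xi_t$ by $\xi_t'$, and $\bar E\Phi(\xi_0(S))$ by $\mathbb P_nE\Phi(\xi_t')$, at a uniform cost of $O_p(n^{-\nu_0})$. Within each residue class modulo $m$, the $\xi_t'$ are independent. Hoeffding's inequality, with a union bound over the classes and the net, bounds the remaining centered average by $O_p\{(m\log^3n/n)^{1/2}\}$. This proves (A.11), and with it the bound on the first difference.

For the second difference, we may assume $\varphi\ge0$ by treating positive and negative parts separately. Let $\zeta(u)=\min(1,u_+)$ and $x=n^{-\nu_0/2}$. On the event (A.3), both $I_t(\delta)$ and $I(\varepsilon_t\le\delta^\top Z_{t-1})$ lie between

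$$
\zeta\{(\delta^\top Z_{t-1}-\varepsilon_t)/x-1\}\quad\text{and}\quad\zeta\{(\delta^\top Z_{t-1}-\varepsilon_t)/x+2\}.
$$

After multiplication by $\varphi$, these two functions have Lipschitz constants at most $CK_nN_n/x$, and their $\bar P$-means differ by at most $4C_0K_nx$. Rescaling and applying (A.11) gives the bound $O_p(K_nn^{-\nu_0/3})$.

For the third difference, put $x=n^{-\nu_0/6}$. Use the bound just proved and part (i), at $\delta=0$ and at $\delta=(x,0,\ldots,0)^\top$. This gives

$$
\mathbb P_n\varphi_t\frac{F_t(x)-\tau_0}{x}-\bar E\Big[\varphi\,\frac{G(x)-\tau_0}{x}\Big]=O_p(K_nn^{-\nu_0/6}).
$$

The two quotients differ from $f_t(0)$ and $g$ by at most $C_0x^\kappa=C_0n^{-\nu}$. ∎

**Proof of Lemma 5.2.** Define

$$
U_\tau(x)=\frac{G((\tau-\tau_0)x)-\tau}{\tau-\tau_0}\quad(\tau\ne\tau_0),\qquad U_{\tau_0}(x)=gx-1 .
$$

These functions are continuous in $\tau$. They are strictly increasing and $C_0$-Lipschitz in $x$, and $U_\tau(0)=-1$. With $X=\delta^\top Z/(\tau-\tau_0)$, the expectation in the lemma equals $(\tau-\tau_0)\bar E[w\chi(X-b_l)U_\tau(X)]$.

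Suppose that the lemma fails. Then there are $n_k\to\infty$, levels $\tau_k$ and linear forms $X_k$ such that

$$
\max_{l\le k}\big|\bar E[w^{(k)}\chi(X_k-b_l)U_{\tau_k}(X_k)]\big|\le1/k, \tag{A.12}
$$

where $w^{(k)}$ is the weight for sample size $n_k$. We may assume that $\tau_k\to\tau_*\in\mathcal T$.

Let $X_*>0$ be the zero of $U_{\tau_*}$. It equals $Q_{\tau_*}/(\tau_*-\tau_0)$ or $1/g$, so it is not trivial. Choose $l_i$ with $\bar E|b_{l_i}-\min(X_*,i)|\le1/i$. Then $b_{l_i}\to X_*$ in probability, and

$$
\bar E|U_{\tau_*}(b_{l_i})|\le C_0/i+\bar P(X_*>i)\to0.
$$

By dominated convergence, we can choose $k_i\ge\max(i,l_i)$ such that $\bar E|U_{\tau_{k_i}}(b_{l_i})|\to0$. Then (A.12) gives

$$
\bar E\big[w^{(k_i)}\chi(X_{k_i}-b_{l_i})\{U_{\tau_{k_i}}(X_{k_i})-U_{\tau_{k_i}}(b_{l_i})\}\big]\to0 .
$$

The integrand is nonnegative. Along a subsequence it therefore tends to zero a.s., while $w^{(k_i)}\to1$ and $b_{l_i}\to X_*$ a.s.

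Fix a sample point at which these limits hold. If $X_{k_i}\ge b_{l_i}+\epsilon$ infinitely often, monotonicity shows that the integrand has upper limit at least $\chi(\epsilon)U_{\tau_*}(X_*+\epsilon)>0$. The case $X_{k_i}\le b_{l_i}-\epsilon$ is excluded in the same way. Hence $X_{k_i}\to X_*$ a.s. By Lemma 3.1, $X_*$ is trivial, which is a contradiction. ∎

**Proof of Theorem 5.1.** We first show that, for fixed $c_1\in(0,\nu]$, w.h.p.

$$
|\check\theta_n(\tau)-\theta_0|\le n^{-c_1/2}\quad\text{whenever }|\tau-\tau_0|\le n^{-c_1}. \tag{A.13}
$$

Put $r=n^{-c_1/2}$ and let $|u|=1$. The convex criterion of Step 1 has a subgradient at $\theta_0+ru$ whose inner product with $u$ is $\mathbb P_nw_tu^\top Z_{t-1}\{I_t(ru)-\tau\}$. By Lemma 5.1(ii), (2.1) and Lemma 4.1, this is at least

$$
c\ell_n^2r-CN_n^3r^{1+\kappa}-2N_nn^{-c_1}-O_p(N_nn^{-\nu}),
$$

uniformly in $u$ and $\tau$. This bound is positive w.h.p., and convexity gives (A.13).

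Let $\tau_n^0\in\mathcal T_n$ be within $1/n$ of $\tau_0$. By (A.13), w.h.p. $|\check\theta_n(\tau_n^0)-\theta_0|\le n^{-\nu/2}$. The instruments of Step 2 have $|\gamma|\le2nN_n$, so they lie in an $n^3$-family bounded by one. Lemma 5.1(i) and the Lipschitz property of $F_t$ give

$$
\Lambda_n(\tau_n^0)=O_p(N_nn^{-\nu/2}). \tag{A.14}
$$

Now let $|\tau-\tau_0|\ge n^{-\nu/8}$, and put $\gamma(\tau)=\{\check\theta_n(\tau)-\theta_0\}/(\tau-\tau_0)$. W.h.p., the quotient in Step 2 with $\tau'=\tau_n^0$ differs from $\gamma(\tau)$ by at most $Cn^{-3\nu/8}$. Replacing it by $\gamma(\tau)$ changes each moment by at most $CN_nn^{-3\nu/8}$.

Since $|\gamma(\tau)|\le2N_nn^{\nu/8}$, Lemma 5.1(ii) applies with $K_n=CN_nn^{\nu/8}$. Together with Lemma 5.2, it gives

$$
\Lambda_n(\tau)\ge cn^{-\nu/8}-O_p(N_nn^{-3\nu/8}),
$$

uniformly over these $\tau$. Comparison with (A.14) shows that $|\tilde\tau_n-\tau_0|\le n^{-\nu/8}$ w.h.p. Finally, apply (A.13) with $c_1=\nu/8$. ∎

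**Proof of Theorem 6.1.** The proof has three parts.

*The estimated matrices.* Uniformly over any $n^{o(1)}$-family,

$$
\mathbb P_n\varphi_t\hat g_t-\bar E[\varphi g]=O_p(n^{-c}). \tag{A.15}
$$

Indeed, $\hat g_t$ is $n^{1/4}/2$ times a difference of two indicators $I_t(\delta)$. Lemma 5.1(i) replaces these by $F_t(\delta^\top Z_{t-1})$ at a cost of $O_p(n^{-1/4+o(1)})$. On the support of $\varphi$, the resulting quotient differs from $f_t(0)$ by at most $C_0(2N_n|\tilde\theta_n-\theta_0|+n^{-1/4})^\kappa$. Now (A.15) follows from Theorem 5.1 and Lemma 5.1(ii).

By (A.6), $\max_{l\le L_n}|\gamma_l|\le CN_n/\lambda_n=n^{o(1)}$. The criterion in (3.1) is $\lambda_n$-strongly convex. By (A.6) and (A.15), its gradient at $\gamma_l$ is $O_p(n^{-c})$, uniformly in $l$. Hence, for some $c_2>0$, w.h.p.

$$
\max_{l\le L_n}|\hat\gamma_l-\gamma_l|\le n^{-c_2}. \tag{A.16}
$$

Apply Lemma 5.1(ii) and (A.15) to the families indexed by $|\gamma-\gamma_l|\le1$, and recall that $h_{lt}$ is $2N_n$-Lipschitz in $\gamma$. We find that

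$$
\hat A_n-A_n,\qquad \mathbb P_n\hat H_t(1,-f_t(0)Z_{t-1}^\top)-A_n,\qquad \mathbb P_nH_tH_t^\top-\Omega_n,\qquad \hat\Omega_n-\Omega_n \tag{A.17}
$$

are all $O_p(n^{-c})$. The norms of $A_n$, $\Omega_n$, $(\Omega_n+\lambda_nI)^{-1}$ and $J_n^{-1}$ are at most $n^{o(1)}$, the last by Theorem 4.2(i). Hence $\hat J_n$ is nonsingular w.h.p., $|B_n|\le n^{o(1)}$, and $|\hat B_n-B_n|=O_p(n^{-c})$.

*The expansion.* Put $T_n=\mathbb P_nH_t\psi_{\tau_0}(\varepsilon_t)$. This is an average of martingale differences, so $|T_n|=O_p(N_nn^{-1/2})$. Apply Lemma 5.1(i) at $\delta=0$ to the functions $n^{c_2/2}\{h_l(\gamma)-h_l(\gamma_l)\}$ with $|\gamma-\gamma_l|\le n^{-c_2}$. By (A.3) and (A.16),

$$
\mathbb P_n\hat H_t\psi_{\tau_0}(\varepsilon_t)=T_n+O_p(n^{-1/2-c}). \tag{A.18}
$$

Write $v=\beta-\beta_0=(u,\delta^\top)^\top$, and let $r_n=n^{-\nu/17}$. On the event (A.3),

$$
\psi_\tau(y_t-\theta^\top Z_{t-1})=\psi_{\tau_0}(\varepsilon_t)+u-\{F_t(\delta^\top Z_{t-1})-\tau_0\}-\{m_t(\delta)-m_t(0)\}.
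$$

Also $|F_t(x)-\tau_0-f_t(0)x|\le C_0|x|^{1+\kappa}$. Combine these facts with (A.17), (A.18) and the second bound in Lemma 5.1(i). W.h.p., simultaneously for all $|v|\le r_n$,

$$
\big|\mathbb P_n\hat H_t\psi_\tau(y_t-\theta^\top Z_{t-1})-T_n-A_nv\big|\le n^{-c}(|v|+n^{-1/2}).
$$

Let $v_i=\beta^{(i)}-\beta_0$, and recall that $B_nA_n=I$. It follows from (3.3) that there is $c_3>0$ such that w.h.p., for every $i$ with $|v_i|\le r_n$,

$$
|v_{i+1}+B_nT_n|\le n^{-c_3}(|v_i|+n^{-1/2}). \tag{A.19}
$$

Theorem 5.1 gives $|v_0|\le r_n$ w.h.p., and $|B_nT_n|=O_p(n^{-1/2+o(1)})$. By induction, w.h.p. all the iterates satisfy $|v_i|\le r_n$. Iterating (A.19) then gives

$$
|\hat\beta_n-\beta_0+B_nT_n|\le n^{-c_3\log n}+2n^{-c_3}(|B_nT_n|+n^{-1/2})=O_p(n^{-1/2-c_3/2}).
$$

This is the expansion in (i). The bound on $\hat V_n-V_n$ follows from it, from (A.17) and from the bound on $\hat B_n-B_n$.

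*The limit law.* Put $W_n=\Pi_nV_n\Pi_n^\top$. By Theorem 4.2(i), both $|W_n|$ and $|W_n^{-1}|$ are at most $n^{o(1)}$. The vectors

$$
n^{-1/2}W_n^{-1/2}\Pi_nB_nH_t\psi_{\tau_0}(\varepsilon_t)
$$

are martingale differences bounded by $n^{-1/2+o(1)}$. By (A.17), their conditional covariances sum to $I_r+o_p(1)$.

A martingale array with uniformly vanishing increments, whose conditional variance converges in probability to a constant, has a normal limit with that variance (Hall and Heyde, 1980, Corollary 3.1). With the Cramér–Wold device and part (i), this gives $\sqrt nW_n^{-1/2}\Pi_n(\hat\beta_n-\beta_0)\overset{d}{\longrightarrow}N(0,I_r)$.

Since $\Pi_n\hat V_n\Pi_n^\top-W_n=O_p(n^{-c})$, we also have $(\Pi_n\hat V_n\Pi_n^\top)^{-1/2}W_n^{1/2}\overset{p}{\longrightarrow}I_r$. This proves (ii). For (iii), take $\Pi_n=e_i^\top$ and use Theorem 4.2(ii). ∎

**Proof of Theorem 6.2.** Part (i) follows from Theorem 6.1 with $\Pi_n=I$ and from Theorem 4.2(iii).

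(ii) Let $\Upsilon=\lim_RM_R^{-1}$ and $X_R=I(|Z|\le R)M_R^{-1}D$. Then $\bar E[X_RX_R^\top]=M_R^{-1}$, and $\bar E[XX_R^\top]\to-\Upsilon$ by dominated convergence. Hence

$$
0\le\bar E[(X+X_R)(X+X_R)^\top]\to\bar E[XX^\top]-\Upsilon. \tag{A.20}
$$

(iii) Assumptions 2.1–2.3 of SDL give our Assumption 2.1 and Assumption 2.2(i)–(ii), with $t_0=p$ and $\alpha=\kappa=\alpha_0$. Their conditional density is $f(x/\sigma_t(s))/\sigma_t(s)$, where $\sigma_t(s)$ is bounded below and $f$ is positive, bounded and Lipschitz. This gives our Assumption 2.3.

Their Assumption 5.1 gives a geometric bound on the effect of replacing one innovation. Replace $\eta_{-m},\ldots,\eta_{-m'}$ one at a time and add these bounds. The change in $\sigma_0(s)$ then has an $\alpha_0$-th moment that is geometrically small in $m$, uniformly in $m'$. The effect of replacing the remaining innovations vanishes in probability as $m'\to\infty$, because $\sigma_0(s)$ is a limit in probability of functions of finitely many innovations. Fatou's lemma yields Assumption 2.2(iii).

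Next we check Assumption 3.1. If $Q_\tau$ were constant for some $\tau\ne\tau_0$, uniqueness would give $\delta_0(\tau)=(Q_\tau,0,\ldots,0)^\top$, and every $g_l(\tau)$ would vanish. If $g$ were constant, then $\delta_0'=(1/g,0,\ldots,0)^\top$, and every $g_l'$ would vanish. Both conclusions contradict their Assumption 6.2.

From (6.1), $\bar Eh^\circ=-1$ and $\bar E[h^\circ gZ]=0$. It follows that $\bar E[H^\circ D^\top]=-I$, so $V_*\le\Gamma$ by (ii).

Suppose that $V_*=\Gamma$. Then (A.20) and Fatou's lemma give $H^\circ=-\Upsilon D$ a.s. The identity $\bar E[H^\circ D^\top]=-I$ forces $\Upsilon$ to be nonsingular. So the constant $D_\tau=1$ is a linear combination of the components of $H^\circ$. Since $Y_1H^\circ$ is bounded, $Y_1$ is then bounded. This is impossible, because $Y_1$ has a positive density on $\mathbb R$. ∎
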